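# How Well Can One Match? Minimax-Optimal Matched Groups for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the distance metric can improve matched groups, but it has not been known how much improvement is possible. We determine the minimax rate of the bias of a matched group, over all ways of choosing it, for each fixed group size, for polynomially large groups, and for arbitrary nonnegative weights. The best single match is more accurate than both covariate matching and matching on an optimally estimated outcome model. It is the nearest neighbor after one learned covariate is appended and stretched, and no learned embedding has a better rate. For groups of two or more units, no metric is optimal: choosing the members jointly gains a power of the sample size. As consequences, we find the exact smoothness at which almost-exact matches become as good as exact matches at the root-$n$ scale, and we show that plain averages over tight groups estimate conditional average treatment effects at the optimal nonparametric rate.

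## 1 Introduction

A matching method imputes the missing outcome of a treated unit by averaging the outcomes of a few control units. An analyst can inspect those units and decide whether to believe the comparison. The comparison is only as good as the match, however. If the controls have a different expected outcome from the treated unit, that difference enters the estimated effect as bias.

Parikh, Rudin and Volfovsky (2022) made the quality of matches the goal of a learning problem. Their method, MALTS, learns a stretch of the covariate space on a training set and then takes nearest neighbors in an estimation set. They argue that good matches must be close in the covariates, and not only in a score. They also conjecture that stretching is enough for most data, and suggest neural embeddings for the rest. Their theory gives consistency for every smooth metric, so it leaves the central questions open. How small can the bias of a matched group be? Which metric achieves this? Is a metric the right object to learn?

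We answer these questions for a $\beta$-smooth outcome function of $d$ covariates, where $\beta\ge2$. Table 1 shows the answers when the training and estimation sets both have size of order $n$. The main result is that the smallest achievable bias of an average of $K$ matched units is $n^{-\gamma_K}$, where

$$\gamma_K=\frac{\beta}{2\beta+d}+\frac{(4K-2)\beta+2}{(K+1)\,d\,(2\beta+d)}. \tag{1}$$

The first term is the optimal exponent for estimating the outcome function. The second term is the gain from matching.

**Table 1.** *The bias of a matched group is $n^{-\gamma}$. Larger $\gamma$ is better.*

| How the group is chosen | Exponent $\gamma$ | $d=\beta=4$ |
|---|---|---|
| Nearest neighbor, best global stretch | $1/d$ | 0.250 |
| Any group that is far from the query in the covariates | at most $\beta/(2\beta+d)$ | 0.333 |
| Best single match; also $K$ nearest neighbors in the best metric | $\gamma_1$ | 0.438 |
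| Best average of two units | $\gamma_2$ | 0.514 |
| Best average of three units | $\gamma_3$ | 0.552 |
| Best nonnegative weights on any number of units | $\gamma_\infty=\lim_K\gamma_K$ | 0.667 |

The gain has a simple source. A fitted outcome model is wrong by nearly the same amount at nearby points. Units that agree on the fitted score *and* are close in the covariates therefore agree on the true score more closely than the true score can be estimated. With several units, errors on opposite sides of the query can also cancel. A metric ranks units one at a time, so it cannot arrange this cancellation reliably.

Section 3 defines match quality and Section 4 describes the method. Section 5 proves that the method is optimal among all matching rules (Theorem 1) and locates the limits of metric learning (Theorem 2). Section 6 gives the consequences for treatment effect estimation.

## 2 Related work

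Abadie and Imbens (2006) showed that nearest neighbor discrepancies have order $n^{-1/d}$ and can prevent root-$n$ inference. Guo and Rothenhäusler (2023) and Jin (2026) study when inference can ignore the inexactness of covariate matches. Kallus (2020) and Armstrong and Kolesár (2021) prove optimality properties of nearest neighbor matching over Lipschitz classes, among weights that do not depend on outcomes. Our lower bounds cover rules that learn from outcomes.

One response to the bias is to match on estimated scores (Hansen, 2008; Antonelli et al., 2018; Yang and Zhang, 2023). Another is to learn the relevant covariates or directions (Parikh et al., 2022; Lanners et al., 2023; Conn and Li, 2019). Combining a score with a covariate distance is an old recommendation (Rosenbaum and Rubin, 1985; Rubin and Thomas, 2000; Diamond and Sekhon, 2013). So is elongating neighborhoods along level sets (Short and Fukunaga, 1981; Hastie and Tibshirani, 1996). Our single-match rule belongs to this family. What is new is its optimal stretch, its rate, and the proof that nothing does better.

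The closest work on the accuracy of individual matches is Hansen (2023). It bounds errors in paired differences of a parametric index and builds calipers that reflect the covariate differences within pairs. The cancellation of estimation error between close units also underlies regression bias correction (Abadie and Imbens, 2011; Lin et al., 2023). Bias correction adds a model prediction to the matched average, and the estimator of Holzmann and Meister (2024) uses local polynomial weights. We allow only averages of observed outcomes.

Our group criterion is related to the penalized synthetic control of Abadie and L'Hour (2021), which trades the distance of each unit against the distance of their average. Matching for aggregate balance (Wang and Zubizarreta, 2023) cancels biases across treated units, whereas we control the bias for each one. To our knowledge, no minimax rate for the bias of a learned matched group was known, even for $K=1$.

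The proofs use three classical devices: a second-moment argument of the kind used in random number partitioning (Karmarkar et al., 1986), a simple form of Cartan's lemma on polynomials, and priors built from local bumps (Tsybakov, 2009).

## 3 Match Quality in the Learning-to-Match Framework

Covariates lie in $[0,1]^d$ with $d\ge2$, and outcomes lie in $[0,1]$. We assume SUTVA and no unobserved confounding, and write

$$\mu(x)=\mathbb E[Y^{(C)}\mid X=x],\qquad \tau(x)=\mathbb E[Y^{(T)}-Y^{(C)}\mid X=x].$$

We observe independent, identically distributed control units. They are divided into a *training set* of size $m$ and an *estimation set* $(X_j,Y_j)_{j\le n}$, where $1\le m\le n$. The *query* $X$ is the covariate vector of an independent treated unit.

Fix $\beta\ge2$ and $L\ge1$, and let $\ell=\lceil\beta\rceil-1$. The model $\mathcal P$ consists of all laws with the following properties.

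- The control covariates have a density between $1/L$ and $L$. The query has a density at most $L$.
- The partial derivatives of $\mu$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

No smoothness is assumed for the densities, the propensity score, or $\tau$. Norms are Euclidean unless marked otherwise. Constants $c,C>0$ may change between lines and never depend on $m$, $n$, or the law in $\mathcal P$.

**Definition 1 (Matching Rule).** A *matching rule* assigns weights $w_j\ge0$ with $\sum_jw_j=1$ to the estimation set. It may use the query, all covariates, the training outcomes, the outcomes $Y_1,\dots,Y_m$, and an independent random seed. It is *honest* if it uses no outcomes from the estimation set. It is a *$K$-rule* if it gives weight $1/K$ to each of $K$ distinct units.

When $m=n$, a rule may see every outcome. The seed can simulate any further data whose law does not involve $\mu$, such as treated units with a fixed outcome distribution.

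**Definition 2 (Bias of a Matched Group).** The bias of the group is

$$B=\sum_jw_j\mu(X_j)-\mu(X).$$

For an honest rule, the matched difference $Y^{(T)}-\sum_jw_jY_j$ equals $\tau(X)-B$ plus noise with conditional mean zero. An exact match has $B=0$.

The rates are expressed through the bandwidth

$$b=1/\lceil m^{1/(2\beta+d)}\rceil .$$

From the training set, one can estimate $\mu$ with error $b^\beta$ and its gradient with error $b^{\beta-1}$. Define the radius $h_K$ by

$$(nh_K^d)^K\,(h_K/b)^d\,b^{\beta-1}=1,\qquad\text{that is,}\qquad h_K=n^{-1/d}\,(nb^{d+1-\beta})^{\frac1{d(K+1)}}. \tag{2}$$

Put

$$\rho_K=b^{\beta-2}h_K^2,\qquad \rho_\infty=b^{\beta-2}n^{-2/d}.$$

In particular, $\rho_1=n^{-1/d}b^{(\beta-1)(1-1/d)}$. When $m\asymp n$, we have $\rho_K\asymp n^{-\gamma_K}$ with $\gamma_K$ as in (1).

For fixed $K$ and uniformly in $m\le n$,

$$nh_K^d\to\infty\quad\text{and}\quad h_K/b\to0,\quad\text{both at polynomial rates in } n. \tag{3}$$

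Indeed, $nb^{d+1-\beta}\ge nb^d\ge cn^{2\beta/(2\beta+d)}$. For large $n$ it follows that $(h_K/b)^{2d}\le(h_1/b)^{2d}=1/(nb^{d+\beta-1})\le Cn^{-(\beta+1)/(2\beta+d)}$.

## 4 Stretched Group Matching

Stretched group matching (SGM) has one tuning parameter, a radius $h$. It learns a score on the training set and then chooses the group as a whole.

**Learning a score.** Divide $[0,1]^d$ into cubic cells of side $b$. In a cell $I$, let $u\in[0,1]^d$ be the rescaled coordinate, and let $p(u)$ list the monomials of degree at most $\ell$. Form the matrix

$$\widehat\Gamma_I=(mb^d)^{-1}\sum p(u_i)p(u_i)^\top,$$

where the sum is over training units in $I$. Let $2g_0$ be the smallest eigenvalue of $L^{-1}\int_{[0,1]^d} pp^\top$. If the smallest eigenvalue of $\widehat\Gamma_I$ is at least $g_0$, let $\hat f$ on $I$ be the least squares polynomial of degree at most $\ell$. Otherwise set $\hat f=0$ on $I$.

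**Stretching and matching.** Set

$$r=h^2/b,\qquad \rho=b^{\beta-2}h^2=b^{\beta-1}r,\qquad \bar X_w=\sum_jw_jX_j .$$

SGM minimizes the following criterion over the permitted weights:

$$D(w)=\max\left\{\frac{\max_{j:w_j>0}\|X_j-X\|}{h},\ \ \frac{\|\bar X_w-X\|}{r},\ \ \frac{|\sum_jw_j\hat f(X_j)-\hat f(X)|}{\rho}\right\}. \tag{4}$$

Every member of the group must be close to the query. The average of the members must be closer, and their average score closer still. The rule is honest, and $D$ is observable, so it can be used to prune poor groups.

If $w$ selects a single unit and $h\le b$, then $rD(w)$ is within a factor $\sqrt2$ of the distance

$$\hat{\mathbf d}(x,x')=\Big(\|x-x'\|^2+b^{2-2\beta}\big(\hat f(x)-\hat f(x')\big)^2\Big)^{1/2} \tag{5}$$

between that unit and the query. This is a diagonal stretch of the augmented vector $(x,\hat f(x))$. The stretch on the last coordinate is the reciprocal of the error in the estimated gradient.

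Equation (2) can now be read as a count. There are about $(nh^d)^K$ groups within distance $h$ of the query. A fraction $(h/b)^db^{\beta-1}$ of them meet the other two requirements in (4). The radius $h_K$ is the smallest at which we expect to find one.

For fixed $K$, one can minimize (4) by searching over increasing radii. This examines $O_P((nh_K^d)^K)=O_P(n^{3/2})$ groups, an exponent that does not grow with $K$.

## 5 Optimality of SGM and the Limits of Metrics

We first state the main theorem and prove it from three lemmas. We then turn to rules based on a metric. The lemmas are proved in Appendix A.

**Theorem 1 (Minimax Match Quality).** *Fix $\eta\in(0,1)$, and consider one of the following classes of rules, with the stated radius.*

*(a) $K$-rules for a fixed $K\ge1$, with $h=h_K$.*

*(b) $K$-rules for $n^\xi\le K\le a\,nb^d$, where $\xi>0$ is fixed, with $h=(K/n)^{1/d}$.*

*(c) All matching rules, with $h=n^{-1/d}$.*

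*Let $\rho=b^{\beta-2}h^2$. There are positive constants $a,c,C,n_0$ such that the following hold for all $n\ge n_0$ and $1\le m\le n$. SGM over the class satisfies*

$$\sup_{P\in\mathcal P}P(|B|>C\rho)\le\eta ,$$

*and every rule in the class satisfies*

$$\sup_{P\in\mathcal P}P(|B|\ge c\rho)\ge1-\eta .$$

*The constants depend only on $d,\beta,L,\eta$, and on $K$ in case (a) or $\xi$ in case (b).*

The upper bound is attained by an honest rule, while the lower bound covers rules that see outcomes in the estimation set. Holding out a fixed fraction of the data for training therefore costs only a constant factor.

The first lemma shows that the criterion $D$ controls the bias. For a cell $I$, let $g=\mu-\hat f$ and

$$\Lambda_I=\max\Big\{b^{1-\beta}\sup_I\|\nabla g\|,\ \ b^{2-\beta}\,\mathrm{Lip}_I(\nabla g)\Big\}.$$

**Lemma 1 (Bias Certificate).** *For every $q\ge1$, $\mathbb E\Lambda_I^q\le C_q$. If the ball of radius $hD(w)$ around $X$ lies in the cell $I$, then*

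$$|B|\le\rho\,\big\{(1+\Lambda_I)D(w)+\Lambda_ID(w)^2/2\big\}.$$

**Lemma 2 (Good Groups Exist).** *Fix $\eta\in(0,1)$ and an integer $k\ge1$. There are $a_0,C,n_0$ such that, for $n\ge n_0$ and $h\le a_0b$, each of the following holds with probability at least $1-\eta$.*

*(i) If $h\ge h_k$ and $k\le K\le nh^d$, some $K$ units with equal weights have $D\le C$.*

*(ii) If $h=n^{-1/d}$, some weight vector has $D\le C$.*

*(iii) If $h=h_1$, at least $k$ units each have $D\le C$ as a single match.*

The third lemma is a converse to the first. On a suitable random $\mu$, every rule with small bias must satisfy requirements like those in (4). We write $x^{(1)}$ for the first coordinate of $x$.

**Lemma 3 (Small Bias Forces Tight Groups).** *Fix $\eta\in(0,1)$. There are constants $t,C>0$ and a prior on laws in $\mathcal P$, all with uniform covariates, such that for every matching rule the following hold together with probability at least $1-\eta$ under the prior. First,*

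$$b^\beta\sum_jw_j\min\{1,\|X_j-X\|^2/b^2\}\le C|B|. \tag{6}$$

*Second, if all matched units are within distance $tb$ of $X$, then*

$$b^{\beta-1}\|\bar X_w-X\|+|\bar X_w^{(1)}-X^{(1)}|\le C|B|. \tag{7}$$

Inequality (6) supports the case that Parikh et al. (2022) make against matching on a score alone. A group that places a fixed share of its weight at distance $b$ or more has bias at least of order $b^\beta$, however the score was estimated.

**Proof (Theorem 1).** *Upper bound.* In case (a), apply Lemma 2(i) with $k=K$; its conditions hold by (3). In case (c), apply Lemma 2(ii). In case (b), take $k=\lceil2/\xi\rceil$. Since $nb^{d+1-\beta}\le n^2$ for large $n$, we have $nh_k^d\le n^\xi\le K$. Hence $h\ge h_k$ and Lemma 2(i) applies, provided that $a$ is small.

In every case, the minimizer of (4) has $D\le C_1$ with probability at least $1-\eta/3$. The query is within distance $C_1h$ of the boundary of its cell with probability at most $CC_1h/b$. This is below $\eta/3$ for large $n$ and small $a$. By Markov's inequality, $\Lambda_I\le C$ for the query's cell with probability at least $1-\eta/3$. Lemma 1 now gives $|B|\le C\rho$.

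*Lower bound.* We work under the prior of Lemma 3, with $\eta/2$ in place of $\eta$. A lower bound on a probability under the prior implies the same bound for some $P\in\mathcal P$.

In case (c), with probability at least $1-\eta/2$ no unit lies within distance $cn^{-1/d}$ of $X$. Since $n^{-1/d}\le b$ for large $n$, (6) gives $|B|\ge cb^{\beta-2}n^{-2/d}$.

In case (b), Markov's inequality shows that with probability at least $1-\eta/2$ at most $K/2$ units lie within distance $ch$ of $X$. At least half of the weight then lies farther away, and (6) gives $|B|\ge cb^{\beta-2}h^2$.

In case (a), suppose that (6) and (7) hold and that $|B|\le\lambda\rho$ for some $\lambda\le1$. By (6), every matched unit satisfies

$$\min\{1,\|X_j-X\|^2/b^2\}\le CK\lambda(h/b)^2.$$

By (3), the right side is less than $\min\{1,t^2\}$ for large $n$, so (7) applies. The group therefore satisfies

$$\max_{j:w_j>0}\|X_j-X\|\le C\sqrt\lambda\,h,\qquad \|\bar X_w-X\|\le C\lambda r,\qquad |\bar X_w^{(1)}-X^{(1)}|\le C\lambda\rho. \tag{8}$$

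We count the $K$-tuples that satisfy (8). Each of the first $K-1$ points must lie in a ball of radius $C\sqrt\lambda h$. Given these points, the last must lie in a box of volume at most $C(\lambda r)^{d-1}\lambda\rho$. The expected number of such tuples is therefore at most

$$C\lambda^{d(K+1)/2}\,n^Kh^{d(K-1)}r^{d-1}\rho
=C\lambda^{d(K+1)/2}\,(nh^d)^K(h/b)^db^{\beta-1}
=C\lambda^{d(K+1)/2},$$

where the last step is (2). Choose $\lambda$ so that this is at most $\eta/2$. Then $|B|>\lambda\rho$ with probability at least $1-\eta$. $\blacksquare$

**Definition 3 (Metric Rule).** A *metric rule with $K$ neighbors* chooses a dissimilarity $\mathbf d(X,\cdot)$ using only the query, the training set, and the seed. It then places arbitrary nonnegative weights on the $K$ nearest units of the estimation set. Ties are broken by independent uniform variables. The rule uses a *global stretch* if $\mathbf d(x,x')=\|\mathcal M(x-x')\|$ for a nonzero matrix $\mathcal M$ that does not depend on the query.

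The first class includes every local metric and every neural embedding learned on the training set. The second includes the metrics that MALTS learns for continuous covariates.

**Theorem 2 (What a Metric Can and Cannot Do).** *Fix $K\ge1$ and $\eta\in(0,1)$. There are $c,C>0$ such that the following hold for large $n$ and all $1\le m\le n$.*

*(a) Every metric rule with $K$ neighbors that uses the distance (5) satisfies $\sup_{P\in\mathcal P}P(|B|>C\rho_1)\le\eta$.*

*(b) Every metric rule with $K$ neighbors satisfies $\sup_{P\in\mathcal P}P(|B|\ge c\rho_1)\ge2^{-K}$.*

*(c) If the covariates are uniform and $\mu(x)=\|x\|^2/(2d)$, every metric rule with $K$ neighbors and a global stretch satisfies $P(|B|\ge cn^{-1/d})\ge2^{-K}$.*

The proof is in Appendix A. The theorem gives a precise answer, at the level of rates, to the question of whether stretching suffices. A global stretch of the raw covariates does not. A diagonal stretch with one added covariate is as good as any metric. For $K\ge2$, every metric is suboptimal, because $\rho_K/\rho_1\to0$ at a polynomial rate.

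For comparison, the usual bound on the residual bias of a regression-adjusted nearest neighbor is $b^{\beta-1}n^{-1/d}$. When $m\asymp n$, the rate $\rho_2$ is already smaller, and it is achieved by the plain average of two observed outcomes.

## 6 Consequences for Treatment Effect Estimation

Throughout this section $m\asymp n$. We first ask when almost-exact matches are as good as exact ones. Consider $N$ independent queries, matched with replacement, with biases $B_1,\dots,B_N$. Define

$$\beta_K^*=\frac{(K+1)d^2-4}{8K-4},\qquad \beta^*_\infty=\frac{d^2}{8},$$

where $K=\infty$ stands for arbitrary nonnegative weights. For pairs, $\beta_1^*=d^2/2-1$.

**Corollary 1 (When Almost-Exact Is as Good as Exact).** *Fix $K\in\{1,2,\dots,\infty\}$. Run SGM, and keep a query if $D\le\log n$ and the ball of radius $h\log n$ around it lies in its cell.*

*(a) If $\beta>\beta_K^*$, then uniformly over $\mathcal P$ the fraction of queries kept tends to one in probability, and*

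$$\max_{i\ \mathrm{kept}}|B_i|=o_P(n^{-1/2}).$$

*(b) If $\beta\le\beta_K^*$, then for every $\eta>0$ there is $c>0$ with the following property. For large $n$ and every rule in the class, some law in $\mathcal P$ makes the expected fraction of queries with $|B_i|\ge cn^{-1/2}$ at least $1-\eta$.*

**Proof (Corollary 1).** By (1), $\gamma_K>1/2$ if and only if $\beta>\beta_K^*$.

For (a), Lemma 2 and (3) show that each query is kept with probability tending to one. By Lemma 1, every kept query has $|B_i|\le C\rho_K(1+\max_I\Lambda_I)\log^2n$. There are at most $Cn$ cells, so $\max_I\Lambda_I=O_P(n^{1/q})$ for every $q$. Take $q$ large.

For (b), we have $\rho_K\ge cn^{-1/2}$. Apply Theorem 1 to a query chosen uniformly at random, treating the other queries as part of the seed. $\blacksquare$

In case (a), the vector of kept matched differences is within $o_P(n^{-1/2})$, in every coordinate, of the vector that exact matches with the same noise terms would give. The same then holds for every subgroup average and every quantile of those differences, simultaneously. No bias correction is used, and nothing is assumed about the smoothness of $\tau$ or of the propensity score.

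Parikh et al. (2022) also report that interpretable matching competes with black-box regression in simulations. Large groups give a guarantee of this kind.

**Corollary 2 (Black-Box Accuracy from Tight Groups).** *Suppose that both treatment arms satisfy the assumptions of Section 3, and fix $\eta\in(0,1)$. There are $a,C>0$ such that the following holds for large $n$. Run SGM in each arm with $K=\lfloor anb^d\rfloor$, and let $\hat\tau(X)$ be the difference of the two plain averages. Then, with probability at least $1-\eta$,*

$$|\hat\tau(X)-\tau(X)|\le Cn^{-\beta/(2\beta+d)},$$

*and every matched unit is within distance $Cn^{-1/(2\beta+d)}$ of $X$.*

**Proof (Corollary 2).** Here $K\asymp n^{2\beta/(2\beta+d)}$ and $h\le b$. By Theorem 1(b) and its proof, each group has bias at most $Cb^\beta$ and radius at most $Cb$, with probability at least $1-\eta/4$. The rule is honest, so the noise in each average has conditional variance at most $1/(4K)\le Cb^{2\beta}$. Chebyshev's inequality completes the proof. $\blacksquare$

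This is the optimal rate for estimating a $\beta$-smooth regression function by any method (Stone, 1980), and it is reached for every $\beta\ge2$. The groups are also as tight as this accuracy allows. If the noise variance is bounded below, an honest average needs order $nb^d$ units to have variance $b^{2\beta}$, and these occupy a ball of radius at least of order $b$.

## 7 Conclusion and Discussion

We have determined how small the bias of a matched group can be. The optimal groups are close to the query in the covariates, closer on average, and closest in a learned score. Metric learning reaches the limit for single matches once the score is added as a covariate. For larger groups, the members must be chosen together.

The results have limits. The dimension is fixed, and the method uses knowledge of $\beta$. The bounds hold in probability, so the uniform statement in Corollary 1 prunes a vanishing fraction of units. For groups that grow more slowly than any power of $n$, the lemmas give the rate $\rho_\infty n^{o(1)}$ but not the exact order. We have not run simulations, and the constants may matter at moderate sample sizes.

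The lower bounds concern individual groups with nonnegative weights. They do not limit estimators of an average effect, in which the biases of different groups can cancel. They also do not limit local polynomial weights, which can be negative. Thus $\rho_\infty$ marks the limit of matching without extrapolation.

A natural next problem is to find the rate when only an unknown subset of many covariates is relevant. A covariate that is too weak to detect can still contribute more than $\rho_K$ to the bias, so this does not reduce to selecting variables first.

## Appendix A

We use repeatedly that $c\le mb^{2\beta+d}\le1$.

**Proof (Lemma 1).** Let $T$ be the Taylor polynomial of $\mu$ of degree $\ell$ at the center of $I$. Since $\beta\ge2$, on $I$ we have

$$|\mu-T|\le Cb^\beta,\qquad\|\nabla(\mu-T)\|\le Cb^{\beta-1},\qquad\mathrm{Lip}(\nabla(\mu-T))\le Cb^{\beta-2}.$$

Suppose that the eigenvalue condition holds. Write $(X_i',Y_i')$ for the training units. In the coordinate $u$, the coefficient vector of $\hat f-T$ is $\widehat\Gamma_I^{-1}Z$, where

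$$Z=(mb^d)^{-1}\sum_{i\le m}\mathbf 1\{X_i'\in I\}\,p(u_i)\,\big(Y_i'-T(X_i')\big).$$

The summands are independent and bounded, with mean $O(b^{d+\beta})$ and variance $O(b^d)$. Since $mb^d\ge cb^{-2\beta}\ge c$, Bernstein's inequality gives $\mathbb E\|Z\|^q\le C_qb^{q\beta}$. Each derivative in $x$ costs a factor $1/b$, so on this event $\Lambda_I\le C(1+b^{-\beta}\|Z\|)$.

The smallest eigenvalue of $\mathbb E\widehat\Gamma_I$ is at least $2g_0$. By Bernstein's inequality for the entries, the eigenvalue condition fails with probability at most $C\exp(-cb^{-2\beta})$. In that case $\hat f=0$ and $\Lambda_I\le Cb^{1-\beta}$. This event contributes a bounded amount to every moment, which proves the first claim.

For the second claim, expand $g=\mu-\hat f$ around $X$:

$$|B|\le\Big|\sum_jw_j\hat f(X_j)-\hat f(X)\Big|+\|\nabla g(X)\|\,\|\bar X_w-X\|+\tfrac12\mathrm{Lip}_I(\nabla g)\sum_jw_j\|X_j-X\|^2 .$$

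Now use (4) and $b^{\beta-1}r=b^{\beta-2}h^2=\rho$. $\blacksquare$

**Proof (Lemma 2).** We change coordinates so that the score becomes linear, and then solve a random subset-sum problem.

*Step 1: most queries are regular.* Condition on the training set, and let $F$ be the polynomial that equals $\hat f$ on a cell $I$. Fix $t\in(0,1)$.

A nonzero univariate polynomial $\phi$ of degree at most $\ell$ satisfies $|\phi'|\le(\ell/(tb))|\phi|$ at every point at distance at least $tb$ from its complex roots. The remaining real points have total length at most $2\ell tb$. For the zero polynomial the inequality holds everywhere.

Apply this to each partial derivative of $F$ along the lines parallel to each axis. By Fubini's theorem and iteration, outside a subset of $I$ of relative volume at most $Ct$,

$$|\partial^\alpha F(x)|\le\big(\ell/(tb)\big)^{|\alpha|-1}\,\|\nabla F(x)\|\qquad(1\le|\alpha|\le\ell). \tag{9}$$

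Call the query *regular* if it satisfies (9), it is farther than $tb$ from the boundary of its cell, and $G:=\|\nabla F(X)\|\le C_1$. We have $G\le\sqrt dL+\Lambda_I$. By Lemma 1 and the bound on the query density, we can fix $t$ and $C_1$ so that the query is regular with probability at least $1-\eta/2$. From now on, condition on the training set and a regular query.

*Step 2: straightening the score.* If $G>0$, rotate coordinates so that $\nabla F(X)$ points along the first axis. By (9) and Taylor's formula, for $\|z\|\le tb$,

$$F(X+z)-F(X)=G\,\big(z^{(1)}+R(z)\big),\qquad|R(z)|\le\frac{C_2\|z\|^2}{b},\qquad\|\nabla R(z)\|\le\frac{C_2\|z\|}{b}.$$

If $G=0$, then $F$ is constant by (9), and the same statement holds with $R=0$. Define

$$\Psi(z)=\big(z^{(1)}+R(z),\,z^{(2)},\dots,z^{(d)}\big).$$

Let $A\ge1$ be a constant to be chosen later, and put $H=Ah$. Take $a_0\le1/4$ small enough, depending on $A$, $t$ and $C_2$, that on the cube $[-2H,2H]^d$ we have $\|z\|\le tb$, $|R|\le H$ and $\|\nabla R\|\le1/2$. Then $\Psi$ is injective on this cube, its Jacobian is at most $3/2$, and its image contains $[-H,H]^d$.

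Put $z_j=X_j-X$, and put $y_j=\Psi(z_j)$ when $z_j$ lies in the cube. The vector $y_j$ has density at least $2/(3L)$ on $[-H,H]^d$. Using auxiliary randomness, we can therefore *mark* each unit independently with probability

$$\pi=\frac{2}{3L}(2H)^d,$$

in such a way that a marked unit has $z_j\in[-2H,2H]^d$ and $y_j$ uniform on $[-H,H]^d$. In all three parts of the lemma $nh^d\ge1$ for large $n$, so $n\pi\ge cA^d$.

Define the box

$$\mathcal R=[-A\rho,A\rho]\times[-Ar,Ar]^{d-1}.$$

Since $\rho\le r\le h/4$, it lies in $[-H/4,H/4]^d$.

Suppose that weights $w$ on marked units satisfy $\sum_jw_jy_j\in\mathcal R$. Then every matched unit is within distance $2\sqrt dAh$ of $X$. The score discrepancy in (4) is at most $C_1A\rho$. Coordinates $2,\dots,d$ of $\bar X_w-X$ are at most $Ar$ in absolute value, and the first is at most $A\rho+4dC_2A^2r$. Hence $D(w)\le C$.

It remains to find such weights with probability at least $1-\eta/2$. The constants in Steps 3 and 4 depend only on $d$, $k$ and $L$.

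*Step 3: coarse balance.* Split the estimation set into two halves. In part (i), consider the marked units of the first half whose $y_j$ lies in a given orthant of $[-H/4,H/4]^d$. Their number is binomial with mean at least $cA^dnh^d\ge cA^dK$. By Chebyshev's inequality, for large $A$ all $2^d$ orthants contain at least $K$ such units, with probability at least $1-CA^{-d}$.

On this event, choose $K-k$ of these units one at a time. At each step, take an unused unit from the orthant whose signs are opposite to those of the current sum of the $y_j$. Each coordinate of the sum stays in $[-H/4,H/4]$. Call the final sum $S$.

The same count with $K=1$ proves part (ii). If every orthant contains some $y_j$, no hyperplane strictly separates these points from the origin. Some convex combination of them is then zero.

*Step 4: fine balance.* Condition on the first half. Let $W$ count the $k$-subsets of the second half whose units are all marked and whose $y_j$ sum to a point of $\mathcal R-S$.

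The set $\mathcal R-S$ lies in $[-H/2,H/2]^d$. On that cube, the sum of $k$ independent uniform points of $[-H,H]^d$ has density at least $cH^{-d}$. A given subset is therefore counted with probability

$$\theta\ge c\,\pi^k\,|\mathcal R|\,H^{-d}.$$

Since $|\mathcal R|=(2A)^dr^{d-1}\rho$ and $h\ge h_k$, equation (2) gives

$$\mathbb EW\ge cn^k\theta\ge cA^{dk}(nh^d)^k(h/b)^db^{\beta-1}\ge cA^{dk}.$$

Disjoint subsets are counted independently. Now take two subsets that share $s$ units, where $1\le s\le k-1$. The sum of the $k-s$ remaining marked points of the second subset has density at most $(2H)^{-d}$. The probability that both subsets are counted is thus at most

$$\theta\,\pi^{k-s}\,|\mathcal R|\,(2H)^{-d}\le C\theta^2\pi^{-s}.$$

There are at most $Cn^{2k-s}$ such pairs. Chebyshev's inequality gives

$$P(W=0)\le\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\frac1{\mathbb EW}+C\sum_{s=1}^{k-1}(n\pi)^{-s}\le CA^{-d}.$$

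When $W>0$, Steps 3 and 4 together produce $K$ distinct marked units whose $y_j$ sum to a point of $\mathcal R$. Their average also lies in $\mathcal R$. Taking $A$ large proves part (i).

For part (iii), the number of marked units with $y_j\in\mathcal R$ is binomial. Its mean is at least $cn|\mathcal R|\ge cA^d$, by (2) with $K=1$. For large $A$, this number is at least $k$ with probability at least $1-\eta/2$. $\blacksquare$

**Proof (Lemma 3).** *The prior.* Let all covariates be uniform, and let the control outcomes be Bernoulli with mean $\mu$. Choose $t\in(0,1/4)$ with $4dt\le\eta/3$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $(0,1)^d$, and equal to one on $[t,1-t]^d$. Write $u_I(x)$ for the rescaled coordinate of the cell $I$, extended affinely to all $x$. Put

$$\mu(x)=\frac{1+x^{(1)}}3+\sigma b^\beta\sum_I\sum_{|\alpha|\le2}\vartheta_{I,\alpha}\,\varphi_{I,\alpha}(x),\qquad\varphi_{I,\alpha}=\chi(u_I)\,u_I^\alpha,$$

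where the $\vartheta_{I,\alpha}$ are independent and uniform on $[-1,1]$.

The derivatives of the perturbation of order $s\le\ell+1$ are bounded by $C\sigma b^{\beta-s}$. Using this for $s=\ell$ and $s=\ell+1$ bounds its Hölder constant by $C\sigma$. For small $\sigma$, every such $\mu$ therefore gives a law in $\mathcal P$ and takes values in $[1/4,3/4]$.

*The bias cannot avoid the unknown coefficients.* From now on, $I$ is the cell of the query. For a function $f$, write

$$\mathcal Lf=\sum_jw_jf(X_j)-f(X),\qquad\Delta=\max_{|\alpha|\le2}|\mathcal L\varphi_{I,\alpha}| .$$

Thus $B=\mathcal L\mu$. Let $P$ denote the joint law under the prior. Let $P'$ be the same law, except that the outcomes shown to the rule are generated with the coefficients $\vartheta_{I,\cdot}$ replaced by zero. Under both laws, $B$ is computed from the original $\mu$.

The rule sees at most $2m$ outcomes, and on average at most $2mb^d$ of them come from $I$. Each of those contributes at most $C\sigma^2b^{2\beta}$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between $P$ and $P'$ is at most $C\sigma$. Fix $\sigma$ so that this is at most $\eta/3$.

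Under $P'$, the coefficients $\vartheta_{I,\cdot}$ are independent of the query, the covariates, the weights, and the other coefficients. Given these variables, choose $\alpha$ attaining $\Delta$, and condition also on the remaining coefficients of $I$. Then $B$ is an affine function of the uniform variable $\vartheta_{I,\alpha}$, with slope $\pm\sigma b^\beta\Delta$. Hence

$$P'\big(|B|<\varepsilon b^\beta\Delta\big)\le\varepsilon/\sigma .$$

Take $\varepsilon=\sigma\eta/3$. Then with $P$-probability at least $1-\eta$,

$$b^\beta\Delta\le|B|/\varepsilon\qquad\text{and}\qquad u_0:=u_I(X)\in[2t,1-2t]^d. \tag{10}$$

We deduce (6) and (7) from (10).

*Proof of (6).* Consider

$$\psi=\chi(u_I)\,\|u_I-u_0\|^2+1-\chi(u_I).$$

This function vanishes at $X$. At each point it is a convex combination of $\|u_I-u_0\|^2$ and $1$, so it is at least their minimum. Also, $\psi-1$ is a linear combination of the $\varphi_{I,\alpha}$ with bounded coefficients, and $\mathcal L$ annihilates constants. Therefore

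$$\sum_jw_j\min\{1,\|X_j-X\|^2/b^2\}\le\mathcal L\psi\le C\Delta .$$

With (10), this gives (6).

*Proof of (7).* If all matched units are within distance $tb$ of $X$, they lie in $I$, in the region where $\chi(u_I)=1$. The terms with $|\alpha|=1$ then give $\|\bar X_w-X\|\le\sqrt d\,b\Delta$. Moreover,

$$B=\frac{\bar X_w^{(1)}-X^{(1)}}3+\sigma b^\beta\sum_{|\alpha|\le2}\vartheta_{I,\alpha}\,\mathcal L\varphi_{I,\alpha},$$

so $|\bar X_w^{(1)}-X^{(1)}|\le3|B|+Cb^\beta\Delta$. With (10), these two bounds give (7). $\blacksquare$

**Proof (Theorem 2).** *Part (a).* Take $h=h_1$ and apply Lemma 2(iii) with $k=K$. For single matches, $rD$ and the distance (5) agree up to a factor $\sqrt2$. Hence each of the $K$ nearest units has $D\le C$, with probability at least $1-\eta/3$. As in the proof of Theorem 1, Lemma 1 then bounds the bias of each of these units by $C\rho_1$, with total failure probability at most $\eta$. The same bound holds for every convex combination.

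*A common step for parts (b) and (c).* List the $K$ nearest units in random order, and let $V_1,\dots,V_K$ be their values of $\mu(X_j)-\mu(X)$. Condition on $\mu$, the query, the training set, the seed, and the dissimilarity and tie-breaking variable of the $(K+1)$st nearest unit. The $V_i$ are then independent and identically distributed.

For $s>0$, let $p_+$ and $p_-$ be the conditional probabilities of $V_1\ge s$ and $V_1\le-s$. If all the $V_i$ are at least $s$, or all are at most $-s$, then $|B|\ge s$ whatever the weights. By convexity and Jensen's inequality,

$$P(|B|\ge s)\ge\mathbb E[p_+^K+p_-^K]\ge2^{1-K}\,P(|V_1|\ge s)^K. \tag{11}$$

Let $\eta'=1-2^{-1/K}$. By (11), it suffices to show that $P(|V_1|\ge s)\ge1-\eta'$ for the claimed value of $s$.

*Part (b).* Choosing one of the $K$ nearest units at random is a 1-rule, and its bias is $V_1$. The proof of Theorem 1(a) gives $P(|V_1|\ge c\rho_1)\ge1-\eta'$ under the prior of Lemma 3. Apply (11) under that prior.

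*Part (c).* Condition on $\mathcal M$, and fix $t$ with $2dt\le\eta'/3$. For a constant $A$ and large $n$, choose $v>0$ so that the set

$$E=\{z\in[-1,1]^d:\|\mathcal Mz\|\le v\}$$

has volume $A/n$. This is possible because $\mathcal M\ne0$, so the volume increases continuously from zero.

The set $E$ is convex and contains the origin, so $tE\subset E\cap[-t,t]^d$. If $X\in[t,1-t]^d$, the number of units in $X+tE$ is binomial with mean $t^dA$. For large $A$, the $K$ nearest units therefore all lie in $X+E$ with probability at least $1-2\eta'/3$.

For a fixed displacement $z\ne0$,

$$\mu(X+z)-\mu(X)=\frac{X\cdot z}{d}+\frac{\|z\|^2}{2d}.$$

Since $X$ is uniform, $X\cdot z$ has density at most $1/\|z\|_\infty$. The expected number of units in $X+E$ with $|\mu(X_j)-\mu(X)|<\lambda n^{-1/d}$ is thus at most

$$n\int_E\frac{2d\lambda n^{-1/d}}{\|z\|_\infty}\,dz\le C\lambda\,n^{1-1/d}\,|E|^{1-1/d}=C\lambda A^{1-1/d}.$$

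Here we used $d\ge2$ and the fact that, among sets of a given volume, the integral is largest for a cube centered at the origin. For small $\lambda$, the bound is at most $\eta'/3$. Hence $P(|V_1|\ge\lambda n^{-1/d})\ge1-\eta'$, and (11) completes the proof. $\blacksquare$
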